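\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\ord}{\operatorname{ord}}

\title{Convergence rates of Gibbs measures at a degenerate minimum of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_t$ have a density proportional to $e^{-f/t}$ on $\R^d$, where $f$ has a unique, degenerate, global minimum. Bras found the limit of $X_t$ under an anisotropic power scaling, assuming that a principal part of $f$ is coercive and, from order $10$ on, that certain derivatives vanish. We remove both assumptions. For every minimum of finite order, hence for every analytic $f$, and also for subanalytic minima, we construct a canonical scaling with optimal rational exponents under which $X_t$ converges in law. Every non-degenerate limit under any affine normalization is an affine image of this one. We determine when the limit is non-degenerate and when it has a density. If the Hessian has corank at most $3$, there is a density exactly when $e^{-g}$ is integrable, for a polynomial $g$ found by linear programming. This criterion fails in every corank from $4$ on. Finally, at a minimum of finite order, a limit with a density always exists in suitable rational coordinates, some of them read on a logarithmic scale.
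\end{abstract}

\section{Introduction}

Simulated annealing and Langevin algorithms minimize a function $f$ on $\R^d$ by sampling from the Gibbs measure $\pi_t$, whose density is proportional to $e^{-f/t}$, at a small temperature $t$. If the global minimum is attained only at $0$, a sample $X_t$ tends to $0$ with $t$. The accuracy of these methods then depends on the size and shape of the fluctuations of $X_t$.

\medskip

For a definite Hessian, the fluctuations are Gaussian and of order $t^{1/2}$; see \cite{Hwa80,AH10}. Athreya and Hwang \cite{AH10} allow one exponent per coordinate. They assume that $t^{-1}f(t^{\alpha_1}h_1,\dots,t^{\alpha_d}h_d)$ tends to some $g(h)$, together with a domination condition, and obtain a limit density proportional to $e^{-g}$. Bras \cite[Theorem 4]{Bra22} computes a basis, exponents $\alpha_i\in\{1/2,1/4,\dots\}$ and a polynomial $g$ from the derivatives of $f$. His theorem requires $g$ to be coercive. From order $10$ on, it also requires a family of even cross derivatives to vanish. He shows by examples that each condition can fail, and leaves the general case open.

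Later work has mostly followed other lines. Wasserstein bounds under non-degeneracy conditions along the set of minimizers are proved in \cite{DD22,HRS24}. Ievlev \cite{Iev26} develops a Laplace method that allows non-coercive models, in which the weights, the model and the control of the tails are hypotheses. For analytic $f$, resolution of singularities gives the classical equivalent
\begin{equation}\label{eq:Z}
Z_t:=\int_{\R^d}e^{-f(x)/t}dx\ \underset{t\to0}{\sim}\ C\,t^{\lambda}\log(1/t)^{m-1},
\end{equation}
with $\lambda$ rational and $1\le m\le d$ \cite{AGV88,Wat09}. It is applied to Langevin dynamics and to the selection of wells in \cite{Lar26,WZ26}. It gives the mass of a well, but not the scaling limit inside it.

\medskip

The purpose of this paper is to solve the scaling problem at every minimum of finite order. We obtain three results.
\begin{itemize}
\item There are always an orthonormal basis and optimal rational exponents for which the rescaled $X_t$ converges in law. The limit is non-degenerate as soon as some affine normalization has a non-degenerate limit. The only obstruction is that the exponent of a linear function of $X_t$ may stay random in the limit, with no atom at its least value. This cannot occur if $m=1$ (Theorem \ref{th:single}).
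\item The limit is either singular or has a density proportional to $e^{-g}$. If the Hessian has corank at most $3$, in any dimension and at any order, the second case occurs if and only if $e^{-g}$ is integrable. The bound $3$ is sharp (Theorem \ref{th:density}).
\item In suitable rational coordinates there is always a limit with a density on $\R^d$. Exactly $d-m+1$ coordinates can be normalized by powers of $t$ (Theorem \ref{th:nonlinear}). This treats in general the non-coercive case raised in \cite[Section 4.10]{Bra22}.
\end{itemize}

Instead of a Taylor expansion, we use the fact that $\pi_t$ is close in total variation to the law of a point on one random arc, which does not depend on $t$. The computation behind this is a variant of known ones. The Gamma law of $f(X_t)/t$ and the limit measure on a resolution appear in Watanabe's theory \cite{Wat09}; see also \cite{CT10}. The logarithmic coordinates on a simplex are those of Boucksom and Jonsson \cite{BJ17} for degenerating complex volume forms. In corank at most $3$ we rely on Karpushkin's stability theorem \cite{Kar86}, and our counter-example in corank $4$ adapts a mechanism of Varchenko \cite{Var76}.

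\medskip

Section \ref{sec:def} fixes the notation. Section \ref{sec:main} states the problem, the theorems and two algorithms. The random arc is built in Section \ref{sec:arc}, and the theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:ex} returns to the examples that lie outside the theorem of \cite{Bra22}. Appendix \ref{app} derives the charts we use from resolution of singularities.

\section{Definitions and notations}\label{sec:def}

We write $\|\cdot\|$ for the Euclidean norm, $(e_i)$ for the canonical basis, $\Leb$ for Lebesgue measure and $a*b$ for the coordinatewise product. We set $t^\alpha=(t^{\alpha_1},\dots,t^{\alpha_d})$ and $|\alpha|=\sum_i\alpha_i$. For a vector $u$ and a multi-index $\beta$, $u^\beta=\prod_iu_i^{\beta_i}$. The letters $c,C$ denote positive constants, and $\asymp$ means that the ratio lies between two such constants. A law on $\R^d$ is \emph{full} if no affine hyperplane carries it, and \emph{singular} if a Lebesgue null set carries it.

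Unless otherwise stated, $f:\R^d\to[0,\infty]$ is a Borel function such that
\begin{equation}\label{eq:H}
f(0)=0,\qquad e^{-f}\in L^1(\R^d),\qquad \inf_{\|x\|>\delta}f(x)>0\quad\text{for all }\delta>0,
\end{equation}
and $X_t$ has law $\pi_t=Z_t^{-1}e^{-f/t}dx$. Writing $e^{-f/t}=e^{-(1/t-1)f}e^{-f}$, we see that for each $\delta>0$,
\begin{equation}\label{eq:tail}
\int_{\|x\|>\delta}e^{-f(x)/t}dx=O(e^{-c/t}).
\end{equation}

\begin{definition}
The minimum is \emph{tame} if $f(x)/P(x)\to1$ as $x\to0$ for some continuous subanalytic function $P\ge0$, defined near $0$ and vanishing there only at $0$. It is \emph{of finite order} if $P$ can be taken to be a polynomial. Its \emph{corank} is then $\dim\ker\nabla^2P(0)$.
\end{definition}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item If $f$ is $\mathcal C^{2p}$ and $f(x)\ge c\|x\|^{2p}$ near $0$, the minimum is of finite order: take the Taylor polynomial of degree $2p$. By \L ojasiewicz's inequality \cite{BM88}, this covers every $f$ that is analytic near $0$.
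\item The hypotheses of \cite[Theorem 4]{Bra22} imply finite order. Indeed, the convergence to $g$ is locally uniform there \cite[Theorem 7]{Bra22}, and a coercive quasi-homogeneous $g$ is positive outside $0$. Hence $f/g\to1$ at $0$, in the basis used there.
\item The notion of strict polynomial minimum of \cite{Bra22} only asks that a Taylor polynomial be positive on a punctured neighbourhood of $0$. Alone, it cannot yield a power rate. The function equal to $(x-y^2)^2+(x-y^2)^6+e^{-1/y^2}$ near $0$ has such a minimum, of order $6$, and under $\pi_t$ the coordinate $y$ has size $\log(1/t)^{-1/2}$.
\end{enumerate}

A \emph{scaling} is a pair $(B,\alpha)\in\mathcal O_d(\R)\times(0,\infty)^d$. Two scalings are \emph{equivalent} if they give the same space $\operatorname{Span}\{Be_i:\alpha_i=a\}$ for every $a$. Given a scaling, we set
\[
f_t(h):=t^{-1}f\big(B(t^\alpha*h)\big),\qquad Y_t:=t^{-\alpha}*(B^{-1}X_t),
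\]
and define $P_t$ in the same way. The density of $Y_t$ is $c_te^{-f_t}$, where $c_t=t^{|\alpha|}/Z_t$.

\begin{definition}
Let $P$ be a polynomial. A scaling is \emph{admissible} if $\langle\alpha,\beta\rangle\ge1$ for every monomial $h^\beta$ of $P(Bh)$. The sum $g$ of the terms with $\langle\alpha,\beta\rangle=1$ is its \emph{principal part}.
\end{definition}

For an admissible scaling, $P_t$ and $f_t$ tend to $g\ge0$ locally uniformly, and $g(t^\alpha*h)=tg(h)$. For any other scaling, $t^aP_t$ tends to a non-zero polynomial for some $a>0$, so $P_t$ and $f_t$ tend to $+\infty$ almost everywhere.

A set or function is \emph{definable} if it is definable in the structure $\R_{\mathrm{an},\exp}$. This structure contains the bounded subanalytic sets and the real powers, and it is o-minimal \cite{DM94}. We use three consequences \cite{Dri98}. A definable function of $t>0$ is monotone near $0$. The finite fibres of a definable map have bounded cardinality. A non-empty definable set $D$ satisfies $\dim(\overline D\setminus D)<\dim D$.

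\section{Convergence of Gibbs measures}\label{sec:main}

\subsection{Charts at the minimum}

The following form of resolution of singularities is derived in Appendix \ref{app}.

\begin{proposition}\label{prop:charts}
Let the minimum be tame. There are $\delta>0$ and finitely many $\R^d$-valued maps $\rho_j$, called charts, which are analytic near $[0,1]^d$, satisfy $\rho_j(0)=0$, and have the following properties.
\begin{enumerate}
\item $\rho_j$ is a local diffeomorphism on $(0,1)^d$. On $\rho_j([0,1]^d)$ we have $f\ge P/2$, and $P$ vanishes only at $0$.
\item $P(\rho_j(u))=u^{N_j}\varepsilon_j(u)$ on $[0,1]^d$, with integers $N_{ji}\ge0$ and an analytic function $\varepsilon_j>0$.
\item For every Borel function $F\ge0$ vanishing on $\{\|x\|>\delta\}$,
\[
\int_{\R^d}F(x)\,dx=\sum_j\int_{(0,1)^d}F(\rho_j(u))\,\frac{\chi_j(u)}{n_j(u)}\prod_{i=1}^du_i^{\nu_{ji}-1}\,du .
\]
Here the $\nu_{ji}$ are positive integers, $\chi_j\ge0$ is continuous on $[0,1]^d$ with $\chi_j(0)>0$, and $n_j$ is a bounded definable function with positive integer values.
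\end{enumerate}
\end{proposition}

We set
\[
\lambda:=\min\{\nu_{ji}/N_{ji}:N_{ji}>0\},\qquad m:=\max_j\#\{i:\nu_{ji}=\lambda N_{ji}\}.
\]
Proposition \ref{prop:arc} shows that these numbers satisfy \eqref{eq:Z}, so they depend only on $f$. A chart is \emph{essential} if $\nu_{ji}=\lambda N_{ji}$ for $m$ indices $i$. We number these indices $1,\dots,m$ and write $u=(y,w)\in[0,1]^m\times[0,1]^{d-m}$. By properties 1 and 2, $\rho_j$ vanishes wherever some $y_i$ does. For a function $\varphi$ analytic near $0$, define
\begin{equation}\label{eq:v}
v(\varphi):=\min_{j\text{ essential}}\ \min_{1\le i\le m}\ \frac{\ord_{y_i}(\varphi\circ\rho_j)}{N_{ji}},
\end{equation}
where $\ord_{y_i}$ is the exponent of the largest power of $y_i$ dividing the function, and $v(0)=\infty$. We identify $\xi\in\R^d$ with the linear form $\langle\xi,\cdot\rangle$. For $\xi\ne0$, $v(\xi)$ is a positive rational number.

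\subsection{Statement of the problem}

Call a law an \emph{affine limit} if it is the limit in law of $A_n(X_{t_n}-x_n)$ for some $t_n\to0$, $A_n\in GL_d(\R)$ and $x_n\in\R^d$. This allows centring, moving bases, subsequences and rates that are not powers. We want to find all full affine limits, to produce them by a scaling, and to decide when they have a density.

\subsection{Main results: rates and limit laws}

\begin{theorem}[Single well case]\label{th:single}
Assume \eqref{eq:H} and that the minimum is tame. Let $(B,\alpha)$ be the scaling given by Algorithm \ref{alg:1} below; its exponents are rational.
\begin{enumerate}
\item There are a variable $\Gamma$ with density proportional to $s^{\lambda-1}e^{-s}$ on $(0,\infty)$ and an independent random vector $U$ such that
\[
t^{-\alpha}*(B^{-1}X_t)\ \overset{\mathscr L}{\longrightarrow}\ X:=\Gamma^\alpha*U\quad\text{as }t\to0 .
\]
\item For $\xi\neq0$, $\log|\langle\xi,X_t\rangle|/\log t$ converges in law to the variable $V(\xi)$ of \eqref{eq:V}, whose essential infimum is $v(\xi)$. The family $t^{-a}\langle\xi,X_t\rangle$ is tight as $t\to0$ if and only if $a\le v(\xi)$. Hence no $\alpha_i$ can be increased, and the scaling depends only on $f$, up to equivalence.
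\item $X$ is full if and only if
\begin{equation}\label{eq:atom}
\mathbb P\big(V(\xi)=v(\xi)\big)>0\quad\text{for all }\xi\ne0 .
\end{equation}
This holds whenever $m=1$. If \eqref{eq:atom} holds, the full affine limits are exactly the laws of the invertible affine images of $X$. Otherwise there is no full affine limit.
\item The limit $g:=\lim_{t\to0}f_t$ exists pointwise in $[0,\infty]$. If $g=\infty$ almost everywhere, then $X$ is singular. Otherwise $e^{-g}\in L^1(\R^d)$, $X$ has a density proportional to $e^{-g}$, and the convergence in point 1 holds in total variation.
\end{enumerate}
\end{theorem}

\begin{algorithm}\label{alg:1}
Let the minimum be tame.
\begin{enumerate}
\item Take the charts of Proposition \ref{prop:charts} and form the linear subspaces $F_a:=\{\xi\in\R^d:v(\xi)\ge a\}$.
\item Let $a_1>\dots>a_r$ be the values of $v$ on $\R^d\setminus\{0\}$, and $a_0=\infty$. Let $E_k$ be the orthogonal complement of $F_{a_{k-1}}$ in $F_{a_k}$.
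\item Take as columns of $B$ orthonormal bases of $E_1,\dots,E_r$, and set $\alpha_i:=a_k$ when $Be_i\in E_k$.
\end{enumerate}
\end{algorithm}

When the limit has a density, it can be found without resolving singularities.

\begin{theorem}[Limits with a density]\label{th:density}
Assume \eqref{eq:H} and that the minimum is of finite order. Let $(B,\alpha)$ and $g$ be given by Algorithm \ref{alg:2} below.
\begin{enumerate}
\item The following are equivalent, and they imply that the two algorithms give equivalent scalings:
\begin{enumerate}
\item some affine limit is not singular;
\item $e^{-g}\in L^1(\R^d)$, and $t^{-\alpha}*(B^{-1}X_t)$ converges in total variation to the law with density proportional to $e^{-g}$;
\item the scaling of Algorithm \ref{alg:1} is admissible.
\end{enumerate}
\item If the corank is at most $3$, these conditions hold if and only if $e^{-g}\in L^1(\R^d)$.
\item For all $d\ge k\ge4$, there are two polynomials of corank $k$ satisfying \eqref{eq:H}, with the same $B$, $\alpha$, $g$ and with $e^{-g}\in L^1(\R^d)$, such that these conditions hold for one and fail for the other.
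\end{enumerate}
\end{theorem}

\begin{algorithm}\label{alg:2}
Let the minimum be of finite order.
\begin{enumerate}
\item List the finitely many sets $S$ that occur as the set of exponents of the monomials of $P(Bh)$ for some $B\in\mathcal O_d(\R)$.
\item For each $S$, minimize $|\alpha|$ under the constraints $\langle\alpha,\beta\rangle\ge1$, $\beta\in S$.
\item Return a pair $(B,\alpha)$ with the least value of $|\alpha|$, and its principal part $g$.
\end{enumerate}
\end{algorithm}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Step 1 of Algorithm \ref{alg:2} consists of semi-algebraic feasibility tests. Since the zero of $P$ is isolated, $P(Bh)$ contains a pure power of each variable. The constraints therefore force $\alpha_i\ge1/\deg P$, and the minima in step 2 are attained. The algorithm is a linear counterpart of the adapted coordinates of \cite{Var76}.
\item Under the hypotheses of \cite[Theorem 4]{Bra22}, condition (a) holds, and by Proposition \ref{prop:unique} both algorithms return the scaling of that theorem.
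\item Section \ref{sec:ex} exhibits a density with non-coercive $g$, a full singular limit, and a failure of \eqref{eq:atom}. When \eqref{eq:atom} fails, $X$ is degenerate, and the fluctuations are described by point 2 of Theorem \ref{th:single} and by the next theorem.
\end{enumerate}

\begin{theorem}[Non-linear coordinates]\label{th:nonlinear}
Assume \eqref{eq:H} and that the minimum is of finite order. There are rational functions $R_1,\dots,R_{d-1}$ such that
\[
\left(\frac{P(X_t)}t,\ R_1(X_t),\dots,R_{d-m}(X_t),\ \frac{\log|R_{d-m+1}(X_t)|}{\log t},\dots,\frac{\log|R_{d-1}(X_t)|}{\log t}\right)
\]
converges in law to a vector with a density on $\R^d$. Conversely, let $\varphi_1,\dots,\varphi_k$ be quotients of functions analytic near $0$. If $(t^{-a_i}\varphi_i(X_t))_{i\le k}$ converges to a law on $\R^k$ that is not singular, for some real numbers $a_i$, then $k\le d-m+1$.
\end{theorem}

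\begin{corollary}[Multiple well case]\label{cor}
Let $f\ge0$ with $e^{-f}\in L^1(\R^d)$ have finitely many zeros $x_i^\star$, all of them tame minima, and be bounded away from $0$ outside every neighbourhood of this set. Conditionally on $\|X_t-x_i^\star\|<\delta$, with $\delta$ small, Theorem \ref{th:single} applies to $X_t-x_i^\star$. So do Theorems \ref{th:density} and \ref{th:nonlinear} if $x_i^\star$ is of finite order. Moreover, let $C_i,\lambda_i,m_i$ be the constants in \eqref{eq:Z} for this well. Then $\pi_t$ converges weakly to a multiple of $\sum_{i\in I}C_i\delta_{x_i^\star}$, where $I$ is the set of indices minimizing $(\lambda_i,-m_i)$ in the lexicographic order.
\end{corollary}

The last assertion is known for analytic $f$ \cite{Wat09,WZ26} and is included for completeness.

\section{Expansion of the Gibbs measure along a random arc}\label{sec:arc}

In this section the minimum is tame. Let $\Delta_k:=\{\theta\in(0,\infty)^k:\sum_i\theta_i=1\}$, with the measure $d\theta=d\theta_1\cdots d\theta_{k-1}$. Spaces reduced to a point, such as $\Delta_1$, carry the unit mass.

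\subsection{Construction of the arc}

For an essential chart $j$, put $\kappa_j(w):=\varepsilon_j(0,w)\prod_{i>m}u_i^{N_{ji}}$, where $w=(u_{m+1},\dots,u_d)$.

\begin{proposition}\label{prop:arc}
The equivalent \eqref{eq:Z} holds. Moreover, there is a random triple $(J,\Theta,W)$, built from $P$ and the charts only, with the following properties.
\begin{enumerate}
\item $J$ is an essential chart, and each essential chart has positive probability. Given $J$, the pair $(\Theta,W)$ has a density on $\Delta_m\times(0,1)^{d-m}$, and the density of $\Theta$ is positive on $\Delta_m$.
\item With $\kappa=\kappa_J(W)$, define
\[
\gamma(\tau):=\rho_J\Big((\tau/\kappa)^{\Theta_1/N_{J1}},\dots,(\tau/\kappa)^{\Theta_m/N_{Jm}},W\Big)\quad\text{for }0<\tau<\kappa,
\]
and $\gamma(\tau):=0$ for $\tau\ge\kappa$. Then $P(\gamma(\tau))/\tau\to1$ as $\tau\to0$.
\item Let $\Gamma$ be independent of the triple, with density proportional to $s^{\lambda-1}e^{-s}$. The total variation distance between $\pi_t$ and the law of $\gamma(t\Gamma)$ tends to $0$ with $t$.
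\end{enumerate}
\end{proposition}

\begin{proof}
Fix any chart and drop the index $j$. Consider on $(0,1)^d$ the measure
\[
\mu_t(du):=e^{-f(\rho(u))/t}\,\frac{\chi(u)}{n(u)}\prod_iu_i^{\nu_i-1}\,du .
\]
Since $\rho(0)=0$, we have $N\ne0$. Let $\lambda'$ be the least ratio $\nu_i/N_i$ in this chart, attained for $i=1,\dots,k$. Write $u=(y,w)$ with $y\in(0,1)^k$, and $\kappa(w)=\varepsilon(0,w)\prod_{i>k}u_i^{N_i}$.

The formulas $y_i=r^{\theta_i/N_i}$ define a diffeomorphism $(r,\theta)\mapsto y$ from $(0,1)\times\Delta_k$ onto $(0,1)^k$. As $-N_i\log y_i=\theta_i\log(1/r)$, we get
\[
\prod_{i\le k}y_i^{N_i}=r,\qquad \prod_{i\le k}y_i^{\nu_i-1}dy_i=\frac{r^{\lambda'-1}\log(1/r)^{k-1}}{N_1\cdots N_k}\,dr\,d\theta .
\]
Now put $r=ts/\kappa(w)$. In the variables $(s,\theta,w)$, the measure $\mu_t$ has density $t^{\lambda'}\log(1/t)^{k-1}q_t$, where
\[
q_t=\frac{\mathbf 1_{r<1}}{N_1\cdots N_k}\left(\frac{\log r}{\log t}\right)^{k-1}s^{\lambda'-1}e^{-f(\rho(u))/t}\ \frac{\chi(u)}{n(u)}\ \kappa(w)^{-\lambda'}\prod_{i>k}u_i^{\nu_i-1}.
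\]

\emph{Pointwise limit.} Fix $(s,\theta,w)$ and let $t\to0$. Then $y\to0$, $\rho(u)\to0$ and $\log r/\log t\to1$. Also
\begin{equation}\label{eq:Ps}
P(\rho(u))/t=s\,\varepsilon(y,w)/\varepsilon(0,w),
\end{equation}
so $f(\rho(u))/t\to s$. The function $t\mapsto n(u)$ is definable and takes finitely many values, so it is constant near $0$. Hence $q_t\to s^{\lambda'-1}e^{-s}q(\theta,w)$, where $q$ does not depend on $s$, because $u$ depends on $t$ and $s$ only through $ts$. Since $\chi(0)>0$, $q(\theta,w)$ is positive for all $\theta$ and all $w$ near $0$.

\emph{Domination.} By \eqref{eq:Ps} and $f\ge P/2$, we have $f(\rho(u))/t\ge cs$. As $\kappa$ is bounded, $0<\log r/\log t\le C+|\log s|$ when $t\le1/e$ and $r<1$. Thus
\[
q_t\le C(1+|\log s|)^{k-1}s^{\lambda'-1}e^{-cs}\prod_{i>k}u_i^{\nu_i-\lambda'N_i-1}.
\]
This bound is integrable, since $\nu_i>\lambda'N_i$ for $i>k$. So $q_t$ converges in $L^1$.

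\emph{Conclusion.} The measure $e^{-f/t}dx$ and the sum over the charts of the images of the $\mu_t$ agree on $\{\|x\|\le\delta\}$. Outside this ball both have mass $O(e^{-c/t})$, by \eqref{eq:H} and \eqref{eq:tail}. Divide by $t^\lambda\log(1/t)^{m-1}$. The mass of a non-essential chart then tends to $0$, because there $\lambda'>\lambda$, or $\lambda'=\lambda$ and $k<m$. This proves \eqref{eq:Z}.

Give $(J,\Theta,W)$ the density proportional to $q_j(\theta,w)$, with $j$ essential. Point 1 is then clear, and point 2 follows from \eqref{eq:Ps}. Point 3 follows from the $L^1$ convergence, since taking images does not increase total variation.
\end{proof}

By point 3, we may replace $X_t$ by $\gamma(t\Gamma)$ in any statement on limits in law, whatever function of $(t,X_t)$ it involves.

\subsection{Analytic functions along the arc}

\begin{proposition}\label{prop:val}
Let $\varphi\not\equiv0$ be analytic near $0$. There are non-empty finite sets of multi-indices $S_j$ such that, almost surely, $\varphi(\gamma(\tau))\sim L(\varphi)\,\tau^{V(\varphi)}$ as $\tau\to0$, where $L(\varphi)\neq0$ and
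\begin{equation}\label{eq:V}
V(\varphi):=\min_{\beta\in S_J}\sum_{i=1}^m\frac{\beta_i\Theta_i}{N_{Ji}} .
\end{equation}
The essential infimum of $V(\varphi)$ is $v(\varphi)$. The variable $L(\varphi)\kappa^{V(\varphi)}$ equals one of finitely many analytic functions of $W$.
\end{proposition}

\begin{proof}
Let $j$ be essential. Since $\rho_j(0,w)=0$, we can expand $\varphi(\rho_j(y,w))=\sum_\beta H_{j\beta}(w)y^\beta$ for small $y$, with $H_{j\beta}$ analytic on $[0,1]^{d-m}$. Some $H_{j\beta}$ is not identically zero, because $\rho_j$ is an open map on $(0,1)^d$. Let $S_j$ be the set of minimal elements of $\{\beta:H_{j\beta}\not\equiv0\}$ for the coordinatewise order. It is finite by Dickson's lemma. Attach every other term of the series to an element of $S_j$ below it. This gives, for fixed $w$,
\[
\varphi(\rho_j(y,w))=\sum_{\beta\in S_j}\big(H_{j\beta}(w)+o(1)\big)y^\beta\quad\text{as }y\to0 .
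\]
Since $(\Theta,W)$ has a density given $J$, almost surely $H_{J\beta}(W)\ne0$ for all $\beta\in S_J$, and the sums in \eqref{eq:V} are pairwise distinct. So the minimizing $\beta$ dominates along the arc, and $L(\varphi)=H_{J\beta}(W)\kappa^{-V(\varphi)}$.

The density of $\Theta$ is positive on $\Delta_m$, so the essential infimum of $V(\varphi)$ is the minimum of $\beta_i/N_{ji}$ over $j$, $\beta\in S_j$ and $i\le m$. This is \eqref{eq:v}, because $\ord_{y_i}(\varphi\circ\rho_j)=\min_{\beta\in S_j}\beta_i$.
\end{proof}

\section{Proofs of Theorems \ref{th:single}, \ref{th:density} and \ref{th:nonlinear}}\label{sec:proofs}

\subsection{Single well case}

\begin{proof}[Proof of Theorem \ref{th:single}]
\textbf{Points 1 and 2.} Let $\xi\in E_k\setminus\{0\}$. Then $V(\xi)\ge v(\xi)=a_k$, and Proposition \ref{prop:val} gives
\begin{equation}\label{eq:U}
\tau^{-a_k}\langle\xi,\gamma(\tau)\rangle\longrightarrow L(\xi)\mathbf 1_{V(\xi)=v(\xi)}\quad\text{a.s.}
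\end{equation}
Taking $\xi=Be_i$, we see that $\tau^{-\alpha}*(B^{-1}\gamma(\tau))$ has an almost sure limit $U$, which is independent of $\Gamma$. Therefore
\[
\widehat Y_t:=t^{-\alpha}*\big(B^{-1}\gamma(t\Gamma)\big)\longrightarrow X=\Gamma^\alpha*U\quad\text{a.s.},
\]
and point 1 follows. For any $\xi\ne0$ we have $\langle\xi,\gamma(t\Gamma)\rangle\sim L(\xi)(t\Gamma)^{V(\xi)}$. This gives the logarithmic limit. After multiplication by $t^{-a}$, this quantity converges almost surely if $a\le v(\xi)$. If $a>v(\xi)$, its modulus tends to infinity with positive probability. This proves point 2.

\medskip
\textbf{Point 3.} If $m=1$, then $V(\xi)$ takes finitely many values, so \eqref{eq:atom} holds.

$\triangleright$ \emph{Condition \eqref{eq:atom} implies that $X$ is full.} Let $\xi=\sum_k\xi_k$ with $\xi_k\in E_k$, and suppose that
\[
\langle\xi,BX\rangle=\sum_k\Gamma^{a_k}\langle\xi_k,BU\rangle
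\]
is almost surely constant. Condition on $U$. The functions $1,s^{a_1},\dots,s^{a_r}$ are linearly independent and $\Gamma$ has a positive density, so $\langle\xi_k,BU\rangle=0$ almost surely for each $k$. If $\xi_k\neq0$, this variable is the limit in \eqref{eq:U}, which is non-zero with positive probability by \eqref{eq:atom}. Hence $\xi=0$.

$\triangleright$ \emph{The existence of a full affine limit implies \eqref{eq:atom}.} Let $A_n(X_{t_n}-x_n)$ converge in law to a full $Y$. Suppose that $V(\xi)>v(\xi)$ almost surely for some $\xi\ne0$. Put $\zeta_n=(A_n^T)^{-1}\xi$ and $s_n=\|\zeta_n\|$. Along a subsequence, $\zeta_n/s_n\to\zeta\neq0$ and $\log s_n/\log t_n\to\sigma\in[-\infty,\infty]$. Then
\begin{equation}\label{eq:onedim}
\frac{\langle\xi,X_{t_n}\rangle-\langle\xi,x_n\rangle}{s_n}\ \overset{\mathscr L}{\longrightarrow}\ \langle\zeta,Y\rangle,
\end{equation}
and this limit is not constant.

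If $\sigma\le v(\xi)$, point 2 shows that $\langle\xi,X_{t_n}\rangle/s_n\to0$ in probability. The limit in \eqref{eq:onedim} is then a limit of constants, a contradiction.

If $\sigma>v(\xi)$, choose $a\in(v(\xi),\sigma)$. Then $s_n=o(t_n^a)$. With probability tending to $1$, the numerator in \eqref{eq:onedim} is thus at most $t_n^a$ in modulus, and then
\[
\frac12\le\frac{\max(|\langle\xi,X_{t_n}\rangle|,t_n^a)}{\max(|\langle\xi,x_n\rangle|,t_n^a)}\le2 .
\]
Take logarithms and divide by $\log t_n$. As the denominator is deterministic, point 2 shows that $\min(V(\xi),a)$ is almost surely constant. The constant is its essential infimum $v(\xi)<a$. So $V(\xi)=v(\xi)$ almost surely, again a contradiction.

$\triangleright$ The law of $X$ is itself an affine limit, so $X$ is full if and only if \eqref{eq:atom} holds. Its invertible affine images are affine limits too. For the converse we use the convergence of types theorem \cite{Bil66}: if a sequence of random vectors and a sequence of affine images of them both have full limits, the two limit laws differ by an invertible affine map. We apply it to $Y_{t_n}$ and $A_n(X_{t_n}-x_n)$.

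\medskip
\textbf{Point 4.} Restrict $P$ to a small closed ball. For fixed $h$, the function $t\mapsto P_t(h)$ is definable, so it has a limit $g(h)\in[0,\infty]$. Since $f/P\to1$, also $f_t(h)\to g(h)$.

Suppose first that $\int e^{-g}>0$. By Fatou's lemma, $c_t=(\int e^{-f_t})^{-1}$ is bounded as $t\to0$. If $c_{t_n}\to c_0$, the densities of $Y_{t_n}$ converge boundedly to $c_0e^{-g}$. Testing against continuous functions with compact support shows that $X$ has density $c_0e^{-g}$. So $e^{-g}$ is integrable and $c_t\to(\int e^{-g})^{-1}$. Scheff\'e's lemma gives convergence in total variation.

Suppose now that $g=\infty$ almost everywhere. For an integer $k\ge1$, let $D_k=\{(t,h):t>0,\ P_t(h)=k\}$. In the variables $t$ and $x=B(t^\alpha*h)$, this definable set lies in the graph $t=P(x)/k$, so its dimension is at most $d$. Hence $\Lambda_k:=\{h:(0,h)\in\overline{D_k}\}$ has dimension less than $d$ and is a null set.

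We have $\widehat Y_t\to X$ and $P_t(\widehat Y_t)\to\Gamma$ almost surely. On the event $\{g(X)=\infty,\ \Gamma<k\}$, it follows that $P_t(\widehat Y_t)<k<P_t(X)$ for small $t$. By continuity, $P_t$ takes the value $k$ on the segment from $\widehat Y_t$ to $X$, and so $X\in\Lambda_k$. Thus the null set $\{g<\infty\}\cup\bigcup_k\Lambda_k$ carries $X$.
\end{proof}

\subsection{Limits with a density}

We first show that integrability determines the scaling. The use of a basis common to two flags comes from the theory of optimal one-parameter subgroups \cite{Kem78}.

\begin{proposition}\label{prop:unique}
Let $(B,\alpha)$ be admissible, with principal part $g$ and $e^{-g}\in L^1(\R^d)$. Then every admissible $(B',\alpha')$ with $|\alpha'|\le|\alpha|$ is equivalent to $(B,\alpha)$. In particular, up to equivalence, $(B,\alpha)$ is the only output of Algorithm \ref{alg:2}.
\end{proposition}

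\begin{proof}
We allow non-orthogonal bases in this proof. Attach to $(B,\alpha)$ the filtration by the spaces $\operatorname{Span}\{Be_i:\alpha_i\le a\}$. If $(A,\alpha)$ has the same filtration, then $(B^{-1}A)_{ij}=0$ unless $\alpha_i\le\alpha_j$. The matrix $T_t$ with entries $t^{\alpha_j-\alpha_i}(B^{-1}A)_{ij}$ then has a limit $T$, which is invertible since $\det T_t$ is constant. So
\[
t^{-1}P\big(A(t^\alpha*h)\big)=P_t(T_th)\longrightarrow g(Th).
\]
Admissibility and integrability therefore depend only on the filtration.

Any two filtrations of $\R^d$ have a common adapted basis. After reordering the exponents, we may thus assume $B=B'$, and we must show that $\omega:=\alpha'-\alpha$ is zero. We have $\sum_i\omega_i\le0$, and $\langle\omega,\beta\rangle\ge0$ for every monomial $h^\beta$ of $g$. Hence the boxes $s^\omega*[1,2]^d$, $0<s\le1$, have volume at least $1$, and $g$ is bounded on their union. If $\omega\ne0$, infinitely many of them are pairwise disjoint, which contradicts $e^{-g}\in L^1$. So the two filtrations coincide. For orthonormal bases, this means that the scalings are equivalent.
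\end{proof}

\begin{proof}[Proof of Theorem \ref{th:density}, point 1]
Clearly (b) implies (a). Assume (a). A law that is not singular is full, so $X$ is not singular by point 3 of Theorem \ref{th:single}. By point 4, for the scaling of Algorithm \ref{alg:1}, $\lim f_t$ is finite on a set of positive measure. This gives (c).

Assume (c). By point 4 again, the statement (b) holds for the scaling of Algorithm \ref{alg:1}. By Proposition \ref{prop:unique}, the scaling of Algorithm \ref{alg:2} is equivalent to it. Equivalent scalings give vectors $Y_t$ that differ by a fixed orthogonal map, so (b) follows.
\end{proof}

\subsection{Corank at most three}

We use the following case of Karpushkin's theorem \cite{Kar86}; see also \cite{PSS99}.

\begin{theorem}[Karpushkin]\label{th:K}
Let $F$ be a polynomial of degree at most $D$ on $\R^2$, and let $\mu>0$ be such that $|F|^{-\mu}$ is integrable near $z_0$. There are a neighbourhood $O$ of $z_0$ and a constant $C$ such that
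\[
\Leb\{z\in O:|G(z)|\le\epsilon\}\le C\epsilon^\mu
\]
for all $\epsilon>0$ and all polynomials $G$ of degree at most $D$ whose coefficients are close enough to those of $F$.
\end{theorem}

The same holds in fewer than two variables, as one sees by adding dummy variables.

\begin{proposition}\label{prop:tight}
Let $1\le k\le3$, and let $Q$ be a polynomial on $\R^k$ that is non-negative near $0$. Let $(I_k,\alpha)$ be admissible for $Q$, with principal part $g$ and $e^{-g}\in L^1(\R^k)$. Put $[z]:=\max_i|z_i|^{1/\alpha_i}$. There are $r_0,C>0$ and $\mu>|\alpha|$ such that for all $K,t>0$,
\[
\int_{Kt\le[z]\le r_0}e^{-Q(z)/t}dz\le C\,t^{|\alpha|}K^{|\alpha|-\mu}.
\]
\end{proposition}

\begin{proof}
On the half-space $\{\pm z_i>0\}$, write $z=r^\alpha*\omega$ with $r>0$ and $\omega$ in the hyperplane $\{\omega_i=\pm1\}$. Then $dz=\alpha_ir^{|\alpha|-1}dr\,d\omega$ and $g(z)=rg(\omega)$. Integrating $e^{-g}$ in $r$ shows that $g^{-|\alpha|}$ is integrable on this hyperplane.

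The set of $\mu$ for which $g^{-\mu}$ is integrable near a given point of the hyperplane is open, since resolution of singularities reduces the question to monomials. By compactness, one $\mu>|\alpha|$ works at every point of every face $\Sigma$ of $[-1,1]^k$. The faces have dimension at most $2$, and the polynomials $Q_r(\omega)=r^{-1}Q(r^\alpha*\omega)$ tend to $g$ coefficientwise. Theorem \ref{th:K} and compactness give $r_0$ and $C$ such that, for $r\le r_0$ and $\epsilon>0$,
\[
Q_r\ge0\text{ on }\Sigma,\qquad\Leb\{\omega\in\Sigma:Q_r(\omega)\le\epsilon\}\le C\epsilon^\mu .
\]
Hence
\[
\int_\Sigma e^{-rQ_r(\omega)/t}d\omega=\int_0^\infty e^{-s}\Leb\{\omega\in\Sigma:Q_r(\omega)\le st/r\}\,ds\le C(t/r)^\mu .
\]
For $\omega\in\Sigma$ we have $[r^\alpha*\omega]=r$. It remains to integrate against $r^{|\alpha|-1}dr$ over $r\ge Kt$ and to sum over the faces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:density}, point 2]
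Integrability is part of (b). Conversely, let $e^{-g}\in L^1$, and take $B=I_d$ without loss of generality. We show that $e^{-f_t}\to e^{-g}$ in $L^1$, which gives (b).

\medskip
\textbf{Step 1: the quadratic variables.} There is no direction $e\ne0$ with $\partial_e^2g\equiv0$. Otherwise $g$ would be affine and non-negative, hence constant, on every line parallel to $e$, and $e^{-g}$ would not be integrable. It follows that $\alpha_i\le1/2$ for all $i$.

Write $h=(x,z)$, where $x$ collects the variables with exponent $1/2$, and let $\tilde\alpha$ be the exponents of $z$. By admissibility, the quadratic part $P^{(2)}\ge0$ of $P$ involves only $x$. For $e$ in the $x$-space we have $\partial_e^2g=2P^{(2)}(e)$, so $P^{(2)}$ is positive definite in $x$. Thus the dimension $k$ of $z$ is the corank. If $k=0$, then $f\ge c\|x\|^2$ near $0$, and \eqref{eq:tail} and dominated convergence conclude. So let $1\le k\le3$.

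\medskip
\textbf{Step 2: splitting.} The implicit function theorem gives an analytic map $\psi$ with $\psi(0)=0$ and $\nabla_xP(\psi(z),z)=0$. By Taylor's formula, $P(x,z)-P(\psi(z),z)\asymp\|x-\psi(z)\|^2$ near $0$. The analytic function $P(\psi(z),z)\ge0$ has an isolated zero. By \L ojasiewicz's inequality it is equivalent at $0$ to one of its Taylor polynomials $Q$. So there is a neighbourhood $\mathcal N$ of $0$ such that
\begin{equation}\label{eq:split}
f_t(x,z)\asymp\|x-\psi^t(z)\|^2+Q_t(z)\quad\text{whenever }t^\alpha*(x,z)\in\mathcal N,
\end{equation}
where $\psi^t(z)=t^{-1/2}\psi(t^{\tilde\alpha}*z)$, $Q_t(z)=t^{-1}Q(t^{\tilde\alpha}*z)$, and the constants do not depend on $t$.

Taking $x=0$ shows that $\psi^t$ and $Q_t$ stay bounded on compact sets as $t\to0$. So $\tilde\alpha$ is admissible for $Q$; let $\tilde g$ be the principal part. Fix $z$ and let $\bar\psi$ be a limit point of $\psi^t(z)$. Then \eqref{eq:split} gives $g(x,z)\le C\|x-\bar\psi\|^2+C\tilde g(z)$ for all $x$, so that $\int e^{-g(x,z)}dx\ge ce^{-C\tilde g(z)}$. Thus $e^{-C\tilde g}$ is integrable. By quasi-homogeneity, $e^{-a\tilde g}$ is integrable for every $a>0$.

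\medskip
\textbf{Step 3: the tails.} Apply Proposition \ref{prop:tight} to $cQ$, with $c$ the lower constant in \eqref{eq:split}, and shrink $\mathcal N$ so that $[z]\le r_0$ on it. Outside the compact set $\{[z]\le K,\ \|x\|\le K'\}$, we split the integral of $e^{-f_t}$ into three parts.
\begin{itemize}
\item The part where $t^\alpha*(x,z)\notin\mathcal N$ tends to $0$ with $t$, by \eqref{eq:tail}.
\item The remaining part where $[z]>K$ is at most $CK^{|\tilde\alpha|-\mu}$. This follows from \eqref{eq:split}, a Gaussian integration in $x$, and Proposition \ref{prop:tight}.
\item For fixed $K$, the remaining part where $[z]\le K$ and $\|x\|>K'$ tends to $0$ as $K'\to\infty$, uniformly in small $t$. This follows from \eqref{eq:split}, since $\psi^t$ is bounded there.
\end{itemize}
Since $f_t\to g$ uniformly on compact sets, we conclude by letting $t\to0$, then $K'\to\infty$, then $K\to\infty$.
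\end{proof}

\subsection{Counter-example in corank four}

As in Varchenko's example \cite{Var76}, a small perturbation opens an isolated zero in three variables into a surface. Here the perturbation comes from the higher order terms of $f$ itself.

\begin{proof}[Proof of Theorem \ref{th:density}, point 3]
For $(x,y)\in\R^3\times\R$, let $g=\|x\|^4(\|x\|^2+y^2)$ and
\[
f^{(1)}=g+y^{10},\qquad f^{(2)}=(\|x\|^2-y^3)^2(\|x\|^2+y^2)+y^{10}.
\]
Both polynomials vanish only at $0$, and their Hessians at $0$ are zero. Both are at least $c(\|x\|^6+y^{10})-C$; for $f^{(2)}$, distinguish whether $\|x\|^2\ge2|y|^3$ or not. So \eqref{eq:H} holds.

The scaling $B=I_4$, $\alpha_i=1/6$ is admissible for both, with principal part $g$. The function $\int e^{-g}dy=\sqrt\pi\,\|x\|^{-2}e^{-\|x\|^6}$ is integrable on $\R^3$. By Proposition \ref{prop:unique}, this scaling is the output of Algorithm \ref{alg:2} in both cases.

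Since $f^{(1)}_t\ge g$, dominated convergence gives (b) for $f^{(1)}$. For $f^{(2)}$, put $s=t^{1/10}\le1$ and consider the region
\[
s\le y\le2s,\qquad 0\le\|x\|^2-y^3\le s^4 .
\]
On it, $f^{(2)}\le Cs^{10}=Ct$. Each section in $x$ has volume at least $2\pi y^{3/2}s^4$, so the region has volume at least $s^{13/2}$. Hence $Z_t\ge ct^{13/20}$, and $c_t=t^{2/3}/Z_t\le Ct^{1/60}$. The density of $Y_t$ tends to $0$ uniformly, so (b) fails.

For general $d\ge k\ge4$, add to both polynomials the fourth powers of $k-4$ new variables and the squares of $d-k$ others. The Gibbs measures become products, and the conclusions are unchanged.
\end{proof}

\subsection{Non-linear coordinates}

\begin{proof}[Proof of Theorem \ref{th:nonlinear}]
We use the charts given by the algebraic resolution $\rho:\mathcal M\to\mathbb A^d$ of Appendix \ref{app}, with its smooth divisors $D_1,D_2,\dots$. The variety $\mathcal M$ is closed in some $\mathbb A^d\times\mathbb P^s$. Removing the quadric $\{z_0^2+\dots+z_s^2=0\}$ leaves an affine variety $\mathcal M_0$ with the same real points. As $\rho$ is birational, every regular function on $\mathcal M_0$ equals $R\circ\rho$ almost everywhere, for some rational function $R$. It therefore suffices to construct regular functions $r_1,\dots,r_{d-1}$.

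The cubes containing the essential charts have finitely many distinct centres. By the Chinese remainder theorem, there are regular functions $r_1,\dots,r_{d-m}$ with $dr_i=dw_i$ at every centre. In each essential chart, the Jacobian of $w\mapsto(r_i(0,w))_{i\le d-m}$ is analytic and non-zero at $0$. Hence it is non-zero almost everywhere.

For each $l$, choose a regular function $\sigma_l$ in the ideal of $D_l$, such that $d\sigma_l\ne0$ at the centres lying on $D_l$ and $\sigma_l\ne0$ at the other centres. This is possible, since each of these finitely many requirements excludes a proper linear subspace of the ideal. Let $M_l$ be the order of $P\circ\rho$ along $D_l$, and set
\[
r_{d-m+k}:=\prod_l\sigma_l^{\,l^kM_l},\qquad 1\le k\le m-1 .
\]
Fix an essential chart $j$. Let $l_1,\dots,l_m$ be the distinct indices for which $D_{l_i}$ is $\{y_i=0\}$ in this chart, so that $M_{l_i}=N_{ji}$. The analytic functions $\sigma_{l_i}/y_i$, and $\sigma_l$ for the other $l$, do not vanish at $(0,w)$ for almost every $w$. On $\{J=j\}$, the vector of the theorem evaluated at $\gamma(t\Gamma)$ therefore converges to
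\[
\Big(\Gamma,\ \big(r_i(0,W)\big)_{i\le d-m},\ \Big(\sum_{i=1}^ml_i^k\,\Theta_i\Big)_{1\le k\le m-1}\Big).
\]
The Vandermonde matrix $(l_i^k)_{0\le k<m,\,i\le m}$ is invertible and $\sum_i\Theta_i=1$. So the last block is an invertible affine function of $(\Theta_1,\dots,\Theta_{m-1})$. The limit is thus the image of $(\Gamma,W,\Theta)$ by a smooth map whose Jacobian is non-zero almost everywhere, and it has a density.

For the converse, apply Proposition \ref{prop:val} to the numerators and denominators of the $\varphi_i$. Each $t^{-a_i}\varphi_i(\gamma(t\Gamma))$ has an almost sure limit, which is finite by tightness. This limit is either $0$, or $\Gamma^{a_i}$ times one of finitely many functions of $W$ that are analytic outside a closed null set. The limit law is therefore carried by finitely many smooth images of open subsets of $\R^{d-m+1}$. It is singular if $k>d-m+1$.
\end{proof}

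\subsection{Multiple well case}

\begin{proof}[Proof of Corollary \ref{cor}]
The conditional law of $X_t-x_i^\star$ is the Gibbs measure of the function equal to $f(x_i^\star+x)$ for $\|x\|<\delta$ and to $+\infty$ elsewhere. This function satisfies \eqref{eq:H}, so the theorems apply. The weights follow by comparing the equivalents \eqref{eq:Z}, since the mass outside the balls is $O(e^{-c/t})$.
\end{proof}

\section{Examples}\label{sec:ex}

By Proposition \ref{prop:arc}, two functions satisfying \eqref{eq:H} with the same $P$ have Gibbs measures whose total variation distance tends to $0$. We use this in the last two examples.

\medskip
\noindent\textbf{A minimum of order $10$.} The algorithm of \cite{Bra22} fails for $f=x^4+x^2y^4+y^{10}$; see Section 4.8 there. The exponents $(1/4,1/8)$ are admissible, with $g=x^4+x^2y^4$, and $\int e^{-g}dy=C|x|^{-1/2}e^{-x^4}$ is integrable. By Proposition \ref{prop:unique} and Theorem \ref{th:density}, $Y_t$ converges in total variation to the density proportional to $e^{-g}$. This $g$ vanishes on a line. So coercivity is not necessary for integrability, contrary to Remark 6 after Algorithm 1 of \cite{Bra22}.

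\medskip
\noindent\textbf{A density without domination.} The function $f=(x-y^3)^4+(x-y^3)^2y^4+y^{12}$ has the same exponents and the same $g$, hence the same limit. For $0<x<y^3$, the choice $t=(x/y^3)^8$ gives $f_t(x,y)=x^4$. So $\sup_{t<1}e^{-f_t}$ is not integrable, and the domination hypothesis of \cite{AH10} fails.

\medskip
\noindent\textbf{A full singular limit.} For $f=(x-y^2)^2+x^6$, from \cite[Section 4.10]{Bra22}, we can take $P=(x-y^2)^2+y^{12}$. Under the Gibbs measure of $P$, the variable $x-y^2$ is Gaussian of size $t^{1/2}$ and independent of $y$. Hence $\alpha=(1/6,1/12)$ and $X=(T^2,T)$, where $T$ has a density proportional to $e^{-y^{12}}$. By Theorem \ref{th:single}, every full affine limit is carried by a parabola.

\medskip
\noindent\textbf{A random exponent.} The principal part $(x-y^2)^2+(x-z^2)^2$ is left untreated at the end of \cite[Section 4.10]{Bra22}. Consider $f=(x-y^2)^2+(x-z^2)^2+x^6$. In the volume preserving coordinates
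\[
x'=x-\tfrac12(y^2+z^2),\qquad y'=(y-z)/\sqrt2,\qquad z'=(y+z)/\sqrt2,
\]
we can take $P=2x'^2+2y'^2z'^2+(y'^{12}+z'^{12})/64$. Substitute $|y'|=t^a$ and $z'=st^{1/2-a}$. Under the Gibbs measure of $P$, the exponent $a$ has a density proportional to
\[
\int_\R\exp\Big(-2s^2-\frac{t^{12a-1}+s^{12}t^{5-12a}}{64}\Big)ds .
\]
By dominated convergence, $V(y')$ is uniform on $[1/12,5/12]$. So \eqref{eq:atom} fails: no affine normalization of $X_t$ has a full limit, along any sequence of temperatures tending to $0$.

\appendix
\section{Construction of the charts}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:charts}]
Take a closed ball around $0$ on which $f\ge P/2$ and $P$ vanishes only at $0$. The graph of $P$ over this ball is a compact subanalytic set of dimension $d$. By the uniformization theorem \cite[Theorem 0.1]{BM88}, such a set is the image of a compact analytic manifold $M$ of dimension $d$ by an analytic map. Write this map as $(\rho,P\circ\rho)$. Discard the components of $M$ on which the Jacobian of $\rho$ vanishes identically; their images are null sets. On each remaining component, $P\circ\rho\not\equiv0$.

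We apply resolution of singularities \cite{Hir64}, \cite[Theorem 1.10]{BM97}. After composing $\rho$ with finitely many blow-ups, every point of $M$ is the centre of analytic coordinates in which $P\circ\rho$ and the Jacobian of $\rho$ are both monomials times non-vanishing analytic functions.

Let $n(x)$ be the cardinality of $\rho^{-1}(x)$ when it is finite and non-zero, which is the case for almost every $x$ in the ball. Let $n(x)=1$ otherwise. The function $n$ is definable and bounded. By the area formula, for Borel $F\ge0$ supported in the ball,
\[
\int F(x)\,dx=\int_M\frac{F\circ\rho}{n\circ\rho}\,|\rho^*dx| .
\]
Cover the compact set $\rho^{-1}(0)$ by finitely many coordinate cubes $(-1,1)^d$, centred at distinct points of it, such that the monomial forms hold near the closed cubes. Choose continuous non-negative functions, each positive on one cube and zero outside it, whose sum is $1$ near $\rho^{-1}(0)$. As $\rho$ is proper, the sum is $1$ over $\{\|x\|\le\delta\}$ for some $\delta>0$.

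Cut each cube into its $2^d$ orthants and reflect them onto $[0,1]^d$. The restrictions of $\rho$ are the charts $\rho_j$. We set $n_j=n\circ\rho_j$, and let $\chi_j$ be the chosen function on the cube times the modulus of the non-vanishing factor of the Jacobian. The three properties follow.
\end{proof}

\noindent\textbf{Remark:} If $P$ is a polynomial, Hironaka's theorem \cite{Hir64} gives a smooth variety $\mathcal M$ over $\R$ and a projective birational morphism $\rho:\mathcal M\to\mathbb A^d$ with the following property. The zeros of $P\circ\rho$ and of the Jacobian lie on finitely many smooth irreducible divisors $D_l$ with simple normal crossings. The construction above then applies to $M=\mathcal M(\R)$ with $n=1$, using small cubes in which the $D_l$ are coordinate hyperplanes or empty.

\end{document}
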